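# A sharp small-step threshold for linear convergence of an interior proximal cutting method for smooth equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The interior proximal method of Anh, Tuan and Long solves equilibrium problems on polyhedra by projecting the starting point onto the feasible part of two cuts: a memory half-space and an exact sublevel set of the bifunction. We ask what the curvature of the second cut achieves. Suppose that a solution exists and that, in a possibly degenerate Euclidean seminorm, $f(x,\cdot)$ is smooth and $\alpha$-strongly convex, with gradient $L$-Lipschitz in $x$. If $L<\alpha$ and the linesearch parameter is small, we prove that the memory half-space is always redundant and that the iterates converge linearly to the solution nearest to the starting point. The bifunction need not be pseudomonotone. The threshold is sharp: for every ratio $L/\alpha>1$ there is a monotone quadratic problem on which, for every small linesearch parameter, some starting point gives an error of exact order $1/k$. Under a condition of strong monotonicity type, adding curvature to the cuts restores the small-step linear rate. We apply the results to Cournot-Nash models with affine demand.

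**MSC:** 65K10; 90C25; 90C33

**Keywords:** equilibrium problem; interior proximal function; Haugazeau method; curved cut; linear convergence

## 1 Introduction

Given a closed convex set $C\subseteq\mathbb R^n$ and a bifunction $f$ vanishing on the diagonal, the equilibrium problem $\mathrm{EP}(f,C)$ [2] asks for $x\in C$ with
$$f(x,y)\ge0\quad\forall y\in C.$$
We write $\mathrm{Sol}(f,C)$ for its solution set and $\nabla_2$ for the gradient in the second variable. We use the following conditions.

- **A₁.** $C=\{x:Ax\le b\}$, where $\operatorname{rank}A=n$ and $Ax<b$ for some $x$.
- **A₂.** $f(x,y)=\langle q,y-x\rangle+\varphi(Bx,By)$ for a vector $q$ and a matrix $B$ of arbitrary rank. For $u\in B(C)$, we have $\varphi(u,u)=0$, and $\varphi(u,\cdot)$ is differentiable near $B(C)$.
- **A₃.** There are $\alpha,L,M\ge0$ such that, for all $u,u',v,v'\in B(C)$,
$$\langle\nabla_2\varphi(u,v)-\nabla_2\varphi(u,v'),v-v'\rangle\ge\alpha\|v-v'\|^2,$$
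$$\|\nabla_2\varphi(u,v)-\nabla_2\varphi(u',v')\|\le L\|u-u'\|+M\|v-v'\|.$$
- **A₄.** $\mathrm{Sol}(f,C)\neq\emptyset$.

Thus $\alpha$ measures the curvature of $f(x,\cdot)$, and $L$ measures the coupling between the two variables. Since $B$ may have a kernel, there may be many solutions.

Anh, Tuan and Long [1] combine an interior proximal step and a linesearch, which produce a point $z^k$, with the update
$$x^{k+1}=\Pr\nolimits_{C\cap C_k\cap H_k}(x^0),\qquad C_k=\{x:f(z^k,x)\le0\}.$$
The half-space $H_k$ is the memory device of Haugazeau [3]; see also [4, 5]. For pseudomonotone $f$, the convergence theorem of [1] identifies the limit as the solution nearest to $x^0$. It gives no rate.

Methods of this kind usually cut with a half-space in place of $C_k$, and their standard rates are sublinear. Under a linear regularity condition, Pang [6] bounds the error of Haugazeau's method by $O(1/\sqrt k)$. He also gives an example with two half-spaces whose objective error has exact order $1/k$. Beck and Sabach [7] obtain a sublinear rate in function values for a related minimal norm method.

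The set $C_k$ is smaller than its tangent half-space. Such sets underlie the methods of Iusem and Sosa [8], and in [1] they serve to avoid subgradients. We ask whether their curvature changes the speed of the method, a question that we have not found in the literature. The answer has three parts.

1. Under A₁–A₄ with $L<\alpha$, and for a small linesearch parameter, $H_k$ is always redundant and the convergence to the nearest solution is linear (Theorem 3.5).
2. For every $L/\alpha>1$, the error can have exact order $1/k$, however small the parameter is. For $L/\alpha>\sqrt{1+\sqrt2}$, this can happen on an open set of starting points (Theorem 4.1).
3. Under the monotonicity condition (3.10), adding a quadratic term to $f$ restores the first conclusion for any $L$ and $\alpha$ (Corollary 3.6).

The usual analysis requires every cut to contain the solutions, or at least the Minty solutions [9]. The ball cuts of geometric descent [10] likewise contain the minimizer. Our cuts need not contain any solution. We instead compare consecutive cuts and follow the Lagrange multiplier of the projection.

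Some ingredients are classical. The structure A₂ and its error bound follow Luo and Tseng [11], and such bounds give linear convergence of projection methods to some solution [12], in general not the nearest one. For $B=I$, the inequality $L<\alpha$ makes the best-response map a contraction. Adding a quadratic term to $f$ is the auxiliary problem principle [13], which was used to obtain contractions in [14].

Section 2 recalls the algorithm. Section 3 proves linear convergence, Section 4 proves sharpness, and Section 5 treats Cournot-Nash models.

## 2 The algorithm

Let $l(x)=b-Ax$ and fix $\beta>0$ and $\mu\in(0,1)$. The proximal function of [1] is
$$D(y,x)=\tfrac12\|A(y-x)\|^2+\mu\sum_i\psi(l_i(y),l_i(x)),\qquad \psi(v,s)=sv\log\frac vs-sv+s^2 .$$
Iterates may lie on the boundary of $C$, so we extend $\psi$ continuously by $\psi(v,0)=0$ and $\psi(0,s)=s^2$. Put
$$E=\tfrac\beta2D,\qquad c=\tfrac\beta2\lambda_{\min}(A^TA),\qquad \Psi_x=f(x,\cdot)+E(\cdot,x),$$
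$$y(x)=\arg\min_C\Psi_x,\qquad r(x)=x-y(x).$$

**Algorithm 2.1** ([1]) Take $x^0\in C$, $\sigma\in(0,c)$ and $\gamma\in(0,1)$.

*Step 1.* Let $y^k=y(x^k)$, and stop if $r(x^k)=0$. Otherwise let $z^k=x^k-\gamma^{m_k}r(x^k)$, where $m_k\ge0$ is the least integer for which
$$f(z^k,y^k)\le-\sigma\|r(x^k)\|^2. \tag{2.1}$$

*Step 2.* Let $x^{k+1}=\Pr_{C\cap C_k\cap H_k}(x^0)$, where
$$C_k=\{x:f(z^k,x)\le0\},\qquad H_k=\{x:\langle x-x^k,x^0-x^k\rangle\le0\},$$
and repeat.

The range $\sigma<c$ contains the range allowed in [1].

Write $\|u\|_B=\|Bu\|$ and $F(x)=\nabla_2f(x,x)$. Integrating A₃ gives, for points of $C$,
$$\tfrac\alpha2\|y'-y\|_B^2\le f(x,y')-f(x,y)-\langle\nabla_2f(x,y),y'-y\rangle\le\tfrac M2\|y'-y\|_B^2, \tag{2.2}$$
$$|f(x,y')-f(x,y)-f(x',y')+f(x',y)|\le L\|x-x'\|_B\|y-y'\|_B. \tag{2.3}$$
By convexity, $x\in C$ is a solution exactly when $\langle F(x),u-x\rangle\ge0$ for all $u\in C$. Finally, let
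$$G(x)=\langle F(x),r(x)\rangle .$$

## 3 Convergence results

Assume A₁–A₃ throughout this section. The letters $K,\kappa$ denote positive constants that may change from line to line. They may depend on the problem and on $\beta,\mu,\sigma,x^0$, but not on $\gamma$ or $k$. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$, uniformly in $k$ and in the points considered. We write $X\asymp Y$ for $\kappa Y\le X\le KY$.

We begin with the regularity of $E$ up to the boundary.

**Lemma 3.1** *The function $E(\cdot,x)$ is $c$-strongly convex on $C$, and $\frac c2\|y-x\|^2\le E(y,x)\le K\|y-x\|^2$. If $x,x',y,y'\in C$ and $\delta=\|x'-x\|+\|y'-y\|$, then*
$$|E(y',x')-E(y,x)|\le K\delta^{1/2}(\|y-x\|+\delta)^{3/2}. \tag{3.1}$$

*Proof* The function $\psi(\cdot,s)$ is convex, and $1-1/t\le\log t\le t-1$ gives $0\le\psi(v,s)\le(v-s)^2$. This proves the first sentence.

For $v,s>0$, the inequalities $\log(1+t)\le\min\{t,\sqrt t\}$, $t\ge0$, give
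$$|v\log(v/s)|\le|v-s|+|v-s|^{3/2}s^{-1/2}.$$
Since $\partial_s\psi=v\log(v/s)-2(v-s)$ and $\partial_v\psi=s\log(v/s)$, we obtain
$$|\partial_s\psi|\le3|v-s|+|v-s|^{3/2}s^{-1/2},\qquad|\partial_v\psi|\le|v-s|+|v-s|^{3/2}v^{-1/2}.$$
Change the two arguments of each term $\psi$ one at a time. Each moves by at most $K\delta$, and $|v-s|\le K(\|y-x\|+\delta)$ along the way. The integral of $t^{-1/2}$ over an interval of length $\ell$ is at most $2\sqrt\ell$. The quadratic part of $E$ obeys the same bound, so (3.1) holds in the interior, and on $C$ by continuity. □

**Lemma 3.2** *We have $G(x)\ge-f(x,y(x))\ge c\|r(x)\|^2$ on $C$. For all sufficiently small $\gamma$, independently of $x$, the linesearch at any $x\in C$ with $r(x)\ne0$ returns $z=x-\gamma r(x)$, and*
$$f(z,x)=(1+o(1))\,\gamma G(x). \tag{3.2}$$

*Proof* Write $y=y(x)$ and $r=r(x)$. Strong convexity gives
$$0=\Psi_x(x)\ge\Psi_x(y)+\tfrac c2\|r\|^2\ge f(x,y)+c\|r\|^2 .$$
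By (2.2), $-f(x,y)\le G(x)\le-f(x,y)+K\|r\|^2$. This proves the first claim.

The exponent $0$ fails in (2.1), because $f(y,y)=0$. For $z=x-\gamma r$, we use (2.3) and $f(x,z)\ge-\gamma G(x)$ to get
$$f(z,y)\le f(x,y)+\gamma G(x)+L\gamma\|r\|_B^2\le-\big((1-\gamma)c-K\gamma\big)\|r\|^2 .$$
Hence the exponent $1$ is accepted for small $\gamma$. Finally, (2.2) and the Lipschitz continuity of $F$ give $|f(z,x)-\gamma G(x)|\le K\gamma^2\|r\|^2$, which implies (3.2). □

The next lemma is an error bound. When A₄ holds and $L<\alpha$, its proof shows that $\mathrm{Sol}(f,C)$ is a polyhedron, and we put
$$x^*=\Pr\nolimits_{\mathrm{Sol}(f,C)}(x^0),\qquad R=\|x^*-x^0\|,\qquad g=f(x^*,\cdot),$$
$$\Omega=\{x\in C:\|x-x^0\|\le R+1\}.$$

**Lemma 3.3** *Suppose that A₄ holds and $L<\alpha$. Then, for $x\in\Omega$,*
$$G(x)\asymp g(x),\qquad\langle F(x),x-x^*\rangle\ge\kappa g(x),\qquad\|x-x^*\|_B^2+\operatorname{dist}(x,\mathrm{Sol}(f,C))^2\le Kg(x).$$

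*Proof* For the moment let $x^*$ be any solution. Put $F^*=F(x^*)$ and $V(x)=\langle F^*,x-x^*\rangle+\|x-x^*\|_B^2$. Both terms are nonnegative on $C$, and $g\asymp V$ by (2.2). From A₃,
$$\langle F(x),x-x^*\rangle\ge\langle F^*,x-x^*\rangle+(\alpha-L)\|x-x^*\|_B^2\ge\kappa V(x).$$
So every solution satisfies $V(x)=0$. Conversely, if $x\in C$ and $V(x)=0$, then $F(x)=F^*$ and $x$ is a solution. Therefore
$$\mathrm{Sol}(f,C)=\{x\in C:Bx=Bx^*,\ \langle F^*,x-x^*\rangle=0\}.$$
By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. As $\Omega$ is bounded, $\operatorname{dist}(x,\mathrm{Sol}(f,C))^2\le KV(x)$ on $\Omega$.

It remains to compare $G$ with $V$. Since $\langle F^*,y(x)-x^*\rangle\ge0$,
$$G(x)\le\langle F^*,x-x^*\rangle+\langle F(x)-F^*,r(x)\rangle\le V(x)+K\sqrt{V(x)G(x)},$$
so $G\le KV$. Let $\bar x$ be the solution nearest to $x$. The description of the solution set gives $\langle F(x),\bar x-x^*\rangle=0$. Thus, for $t\in[0,1]$,
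$$-G(x)\le\Psi_x(y(x))\le\Psi_x(x+t(\bar x-x))\le-t\kappa V(x)+Kt^2V(x).$$
A small fixed $t$ gives $G\ge\kappa V$. □

We also need to know that $G$ and $r$ change little during one iteration.

**Lemma 3.4** *Fix $K_0>0$. Let $x,x'\in C$ and $G=G(x)$ satisfy*
$$\|x'-x\|^2\le K_0\gamma G,\qquad|\langle F(x),x'-x\rangle|\le K_0\gamma G .$$
*Then $G(x')=(1+o(1))G$ and $\|r(x')-r(x)\|^2=o(1)G$.*

*Proof* Let $y=y(x)$ and $y'=y(x')$. By (2.2), $|f(x,x')|\le K\gamma G$. For $u\in C$, (2.3) gives
$$|f(x',u)-f(x,u)+f(x,x')|\le L\|x-x'\|_B\|u-x'\|_B .$$
Together with (3.1) and $\|y-x\|^2\le G/c$, these estimates yield
$$|\Psi_{x'}(u)-\Psi_x(u)|\le K\gamma^{1/4}(G+\|u-y\|^2)\quad\forall u\in C.$$
Since $\Psi_{x'}(y')\le\Psi_{x'}(y)$,
$$\tfrac c2\|y'-y\|^2\le\Psi_x(y')-\Psi_x(y)\le K\gamma^{1/4}(G+\|y'-y\|^2).$$
So both $\|y'-y\|^2$ and $\Psi_x(y')-\Psi_x(y)$ are $o(1)G$. The claim about $r$ follows.

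By (3.1), $E(y',x)-E(y,x)=o(1)G$, and hence $f(x,y')-f(x,y)=o(1)G$. This difference is within $K(\|r(x)\|+\|y'-y\|)\|y'-y\|$ of $\langle F(x),y'-y\rangle$. Consequently, all three terms on the right of
$$G(x')-G=\langle F(x')-F(x),r(x')\rangle+\langle F(x),x'-x\rangle-\langle F(x),y'-y\rangle$$
are $o(1)G$. □

**Theorem 3.5** *Suppose that A₁–A₄ hold with $L<\alpha$, and let $x^0\in C\setminus\mathrm{Sol}(f,C)$. There are $\gamma_0,\kappa>0$, depending on the problem and on $\beta,\mu,\sigma,x^0$, such that for every $\gamma\in(0,\gamma_0]$ Algorithm 2.1 generates an infinite sequence with the following properties.*

(i) *For every $k$, $C\cap C_k\subseteq H_k$. Hence $x^{k+1}=\Pr_{C\cap C_k}(x^0)$.*

(ii) *With a constant $K_\gamma$ independent of $k$,*
$$\big\|x^k-\Pr\nolimits_{\mathrm{Sol}(f,C)}(x^0)\big\|\le K_\gamma e^{-\kappa\gamma k}.$$

*Proof* Put $\theta=L/\alpha$ and fix $\vartheta\in(\theta^2,1)$. Write $G_k=G(x^k)$, $g_k=g(x^k)$ and
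$$v_k=x^k-x^0,\qquad\Delta_k=x^{k+1}-x^k,\qquad\Phi_k=f(z^k,x^k),\qquad a_k=\frac{\alpha\|\Delta_k\|_B^2}{2\Phi_k}.$$
Call $\{u\in C:Bu=Bx,\ \langle q,u\rangle=\langle q,x\rangle\}$ the *fibre* of $x$. We prove the following statement by induction.

$(I_k)$: *$G_k>0$, $x^*\in H_k$, $C\cap C_k\subseteq H_k$, and $x^k$ is the point of its fibre nearest to $x^0$.*

The statement $(I_0)$ follows from Lemma 3.3 and $H_0=\mathbb R^n$. Assume $(I_k)$. Since $x^*\in H_k$,
$$\|v_k\|^2+\|x^k-x^*\|^2\le R^2. \tag{3.3}$$

*Step 1: the multiplier.* We have $x^{k+1}=\Pr_{C\cap C_k}(x^0)$, and $y^k$ is a Slater point for this projection. By (3.2), $\Phi_k>0$, so $\Delta_k\ne0$. Thus
$$\langle v_{k+1},\Delta_k\rangle>\langle v_k,\Delta_k\rangle\ge0 .$$
In particular $x^{k+1}\ne x^0$, so the Lagrange multiplier of the constraint $f(z^k,\cdot)\le0$ is positive. Let $\tau_{k+1}$ be its reciprocal. Then $f(z^k,x^{k+1})=0$ and
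$$\langle\nabla_2f(z^k,x^{k+1})+\tau_{k+1}v_{k+1},u-x^{k+1}\rangle\ge0\quad\forall u\in C. \tag{3.4}$$
By (2.2),
$$f(z^k,u)\ge-\tau_{k+1}\langle v_{k+1},u-x^{k+1}\rangle+\tfrac\alpha2\|u-x^{k+1}\|_B^2\quad\forall u\in C. \tag{3.5}$$
Taking $u=x^k$, we find
$$0<\tau_{k+1}\langle v_{k+1},\Delta_k\rangle\le(1-a_k)\Phi_k . \tag{3.6}$$
Hence $a_k<1$ and $\|\Delta_k\|_B^2\le K\gamma G_k$.

*Step 2: the iteration is short.* Expanding $f(z^k,x^{k+1})-f(z^k,x^k)=-\Phi_k$ by (2.2), and using A₃, gives
$$|\langle F(x^k),\Delta_k\rangle|\le\Phi_k+\tfrac M2\|\Delta_k\|_B^2+L\gamma\|r(x^k)\|_B\|\Delta_k\|_B\le K\gamma G_k .$$
The set $C\cap C_k$ is a union of fibres, so $x^{k+1}$ is the point of its fibre nearest to $x^0$. For a fixed matrix $N$, the projection of $x^0$ onto $\{u:Nu\le e\}$ is a Lipschitz function of $e$ on the set where this polyhedron is nonempty [16]. Applied to the fibres, this gives
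$$\|\Delta_k\|\le K(\|\Delta_k\|_B+|\langle q,\Delta_k\rangle|)\le K(\|\Delta_k\|_B+|\langle F(x^k),\Delta_k\rangle|)\le K\sqrt{\gamma G_k}.$$
Here we used that $G(x)$ and $\nabla_2\varphi(Bx,Bx)$ are bounded on $\Omega$.

For small $\gamma$ we therefore have $x^{k+1}\in\Omega$. Lemmas 3.4 and 3.2 give
$$G_{k+1}=(1+o(1))G_k>0,\quad\Phi_{k+1}=(1+o(1))\Phi_k,\quad\|r(x^{k+1})-r(x^k)\|^2=o(1)G_k .$$

*Step 3: $x^*\in H_{k+1}$.* We have $\|z^k-x^{k+1}\|_B^2\le K\gamma G_k\le K\gamma g_{k+1}$. Take $u=x^*$ in (3.4) and use Lemma 3.3. For small $\gamma$,
$$\begin{aligned}\tau_{k+1}\langle v_{k+1},x^*-x^{k+1}\rangle&\ge\langle F(x^{k+1}),x^{k+1}-x^*\rangle-L\|z^k-x^{k+1}\|_B\|x^{k+1}-x^*\|_B\\&\ge\kappa g_{k+1}.\end{aligned}$$
Thus $x^*\in H_{k+1}$. The inner product on the left is bounded, so also
$$g_{k+1}\le K\tau_{k+1}. \tag{3.7}$$

*Step 4: $C\cap C_{k+1}\subseteq H_{k+1}$.* Put
$$\omega_{k+1}=\frac{L^2\|z^{k+1}-z^k\|_B^2}{2\alpha\Phi_{k+1}} .$$
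Since $z^{k+1}-z^k=\Delta_k-\gamma(r(x^{k+1})-r(x^k))$, Step 2 yields
$$\sqrt{\omega_{k+1}}\le(\theta+o(1))\sqrt{a_k}+o(1)\sqrt\gamma .$$
Hence, for small $\gamma$,
$$\omega_{k+1}\le\vartheta a_k+o(1)\gamma<1. \tag{3.8}$$
Let $u\in C\cap C_{k+1}$. By (2.3),
$$0\ge f(z^{k+1},u)\ge\Phi_{k+1}+f(z^k,u)-L\|z^{k+1}-z^k\|_B\|u-x^{k+1}\|_B .$$
Insert (3.5) and minimize the resulting quadratic in $\|u-x^{k+1}\|_B$. This gives
$$\tau_{k+1}\langle v_{k+1},u-x^{k+1}\rangle\ge(1-\omega_{k+1})\Phi_{k+1}>0. \tag{3.9}$$
So $u\in H_{k+1}$. None of the restrictions on $\gamma$ depends on $k$. The induction is complete, and (i) follows.

*Step 5: the rate.* Let $S_k=\sum_{j<k}a_j$. We derive one estimate that is useful when $S_k$ is large and another that is useful when it is small.

For $k\ge1$, (3.9) at the preceding index gives $\tau_k\langle v_k,\Delta_k\rangle\ge(1-\omega_k)\Phi_k$. Combine this with (3.6), (3.8) and $1-\vartheta a\ge(1-a)^\vartheta$ to obtain
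$$\frac{\tau_{k+1}}{\tau_k}\le\frac{1-a_k}{1-\omega_k}\le\frac{1-a_k}{(1-a_{k-1})^{\vartheta}}\,e^{o(1)\gamma}.$$
Multiplying these inequalities and using (3.7), we get the first estimate,
$$g_k\le K_\gamma\exp\big(-(1-\vartheta)S_k+o(1)\gamma k\big).$$

On the other hand, (2.3) and $\|z^k-x^*\|_B^2\le Kg_k$ give
$$g_{k+1}-g_k\le-\Phi_k+L\|z^k-x^*\|_B\sqrt{2a_k\Phi_k/\alpha}\le-\tfrac12\Phi_k+K_1a_kg_k .$$
Since $\Phi_k\asymp\gamma g_k$, there is $\kappa_1>0$ such that
$$g_k\le g_0\exp(-\kappa_1\gamma k+K_1S_k).$$
The constants $K_1,\kappa_1$ do not depend on $\gamma$.

Take the geometric mean of the two estimates, with weights proportional to $K_1$ and $1-\vartheta$ respectively. The sum $S_k$ cancels, and for small $\gamma$ we obtain $g_k\le K_\gamma e^{-\kappa\gamma k}$. Finally, $R\le\|v_k\|+\operatorname{dist}(x^k,\mathrm{Sol}(f,C))$. So (3.3) and Lemma 3.3 give
$$\|x^k-x^*\|^2\le2R(R-\|v_k\|)\le K\sqrt{g_k}.$$
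This proves (ii). □

The proof never uses $x^*\in C_k$. We may therefore make the cuts more curved than pseudomonotonicity would allow.

**Corollary 3.6** *Suppose that A₁–A₄ hold, with no relation between $L$ and $\alpha$, and that for some $m>0$*
$$\langle\nabla_2\varphi(u,v)-\nabla_2\varphi(u',v),u-u'\rangle\ge(m-\alpha)\|u-u'\|^2\quad\forall u,u',v\in B(C). \tag{3.10}$$
*Choose $\lambda\ge0$ with $2\lambda m>L^2-\alpha^2$, and put*
$$f_\lambda(x,y)=f(x,y)+\tfrac\lambda2\|y-x\|_B^2 .$$
*Then $\mathrm{Sol}(f_\lambda,C)=\mathrm{Sol}(f,C)$, and Theorem 3.5 applies to Algorithm 2.1 run with $f_\lambda$.*

*Proof* The two bifunctions have the same map $F$, hence the same solutions. The curvature constant of $f_\lambda$ is $\alpha+\lambda>0$. By (3.10), the square of its coupling constant is at most
$$\max\{0,\ L^2-2\lambda(m-\alpha)+\lambda^2\}<(\alpha+\lambda)^2. \qquad\square$$

The corollary covers every solvable variational inequality on $C$ with $F(x)=q+B^Th(Bx)$, where $h$ is $m$-strongly monotone and $L$-Lipschitz. One takes $f(x,y)=\langle F(x),y-x\rangle$, $\alpha=0$ and $\lambda>L^2/(2m)$. The cuts can indeed exclude the solution: for $F(x)=x$, $B=I$ and $\lambda>2$, we have $f_\lambda(z,0)>0$ whenever $z\neq0$.

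## 4 Sharpness of the threshold

Let $C=[-1,1]^3$, described by its six usual inequalities, so that $c=\beta$. Write points as $x=(w,h)\in\mathbb C\times\mathbb R$. For $\nu\in\mathbb C$ with $\operatorname{Re}\nu\ge0$, define
$$f(x,x')=\tfrac12(\|x'\|^2-\|x\|^2)+\operatorname{Re}\big(\nu w\,\overline{(w'-w)}\big). \tag{4.1}$$
Conditions A₁–A₄ hold with $B=I$, $\alpha=1$ and $L=|\nu|$. The bifunction is monotone, since $f(x,x')+f(x',x)=-\operatorname{Re}\nu\,|w-w'|^2$. The map $F(x)=((1+\nu)w,h)$ is strongly monotone, and the only solution is $0$.

**Theorem 4.1** *Let $\theta>1$, and apply Algorithm 2.1 to (4.1) with any fixed admissible $\beta,\mu,\sigma$.*

(i) *If $\nu=\theta$, then for every sufficiently small $\gamma$ there is $x^0\in\operatorname{int}C$ such that*
$$0<\liminf_{k\to\infty}k\|x^k\|\le\limsup_{k\to\infty}k\|x^k\|<\infty. \tag{4.2}$$

(ii) *If $\nu=i\theta$ and $\theta>\sqrt{1+\sqrt2}$, then for every sufficiently small $\gamma$, (4.2) holds on a nonempty open set of starting points.*

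*Proof* We find orbits on which $H_k$ is eventually always active. In this proof, the constants in $\asymp$ may depend on $\gamma$.

*Step 1: the cuts.* Let $\gamma$ be small enough for Lemma 3.2. The proximal subproblem separates in $w$ and $h$. Near the origin, $E(y,x)=\frac{\beta'}2\|y-x\|^2$ up to smooth terms of third order, where $\beta'=\beta(1+\mu)$. By the implicit function theorem, the linesearch point is $z=(\zeta(w),\eta(h))$, with $\zeta,\eta$ smooth near $0$ and
$$\zeta(w)=aw+O(|w|^2),\qquad\eta(h)=th+O(h^2),$$
$$a=1-\frac{\gamma(1+\nu)}{1+\beta'},\qquad t=1-\frac\gamma{1+\beta'} .$$
Put $\Lambda=\nu a$. The cut $\{f(z,\cdot)\le0\}$ is the ball with centre $(-\nu\zeta,0)$ and radius $(|1+\nu|^2|\zeta|^2+\eta^2)^{1/2}$.

This ball contains $0$. By induction and the projection inequality, $0\in H_k$ for all $k$. Therefore
$$d_k:=\|x^0\|^2-\|x^k-x^0\|^2$$
is nonincreasing and satisfies
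$$\|x^k\|^2\le\langle x^0,x^k\rangle\le d_k\le2\langle x^0,x^k\rangle. \tag{4.3}$$
The projection of $x^0$ onto $C_k\cap H_k$ has norm at most $\|x^0\|$. So the constraint $C$ can be omitted from the projection when $\|x^0\|<1$.

*Step 2: a limiting map.* For $h>0$, define
$$\xi=w/h,\qquad s(x)=\frac{|(1+\nu)a|}{\sqrt{1-t^2}}\,|\xi| .$$
Let $x^+=(w^+,h^+)$ be the successor of $x$. Fix $\rho>0$, and let $x\to0$ and $x^0\to(0,\rho)$, with $s=s(x)$ in a compact subset of $[0,\infty)\setminus\{1\}$.

After division by $h$, the cut approaches the ball with centre $(-\Lambda\xi,0)$ and radius $\varrho=\sqrt{t^2+(1-t^2)s^2}$. The point $x^0/h$ recedes to infinity in the direction $(0,1)$. The memory half-space approaches the set of points of height at most $1$.

If $s<1$, the top $(-\Lambda\xi,\varrho)$ of the ball lies strictly inside this half-space. Then $x^+$ is the projection of $x^0$ onto the cut alone, and $x^+/h$ approaches this top point.

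If $s>1$, the top lies outside, so $x^+$ lies on the plane bounding the half-space. By Pythagoras' theorem, $x^+$ is the point nearest to $x$ in the disc where that plane meets the cut. The limiting disc has centre $(-\Lambda\xi,1)$ and radius $\sqrt{(1-t^2)(s^2-1)}$. The point $(\xi,1)$ lies outside it provided that
$$|1+\Lambda|s>|(1+\nu)a|\sqrt{s^2-1}. \tag{4.4}$$

It follows that $s(x^+)-T_\gamma(s(x))\to0$, where
$$T_\gamma(s)=\begin{cases}|\Lambda|s/\varrho,&s<1,\\[1mm] \Big|-\Lambda s+\dfrac{1+\Lambda}{|1+\Lambda|}\,|(1+\nu)a|\sqrt{s^2-1}\Big|,&s>1\text{ and (4.4) holds.}\end{cases}$$
The convergence is uniform for $s$ in compact subsets of these two ranges.

As $\gamma\to0$, condition (4.4) holds on any given compact subset of $(1,\infty)$, and $T_\gamma$ converges locally uniformly to
$$T_0(s)=\theta s\quad(s<1),\qquad T_0(s)=\big|-\nu s+(1+\nu)\sqrt{s^2-1}\big|\quad(s>1).$$
Direct calculation shows that $T_0$ has a fixed point $s_*\in(1,\theta)$:
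$$\text{case (i):}\quad s_*=\frac{1+\theta}{2\sqrt\theta},\qquad T_0'(s_*)=-\frac{3\theta+1}{\theta-1}<-1;$$
$$\text{case (ii):}\quad s_*=\frac{\theta+\theta^{-1}}2,\qquad T_0'(s_*)=1-\frac4{\theta^2-\theta^{-2}}\in(-1,1).$$

Choose a short interval $I=[s_1,s_2]\subset(1,\theta)$ centred at $s_*$, and choose $s_0\in(s_2/\theta,1)$. Fix a sufficiently small $\gamma$, so that in particular $|\Lambda|>1$. For each $\rho>0$, the following then hold for all sufficiently small $\delta$, whenever $\|x\|<\delta$, $h>0$ and $\|x^0-(0,\rho)\|<\delta$.

- (a) If $s(x)\le s_0$, then $x^+$ is the projection of $x^0$ onto the cut alone, and $h^+>0$. If $s(x)=s_0$, then $s(x^+)>s_2$.
- (b) If $s(x)\in I$, then $\langle x^+-x,x^0-x\rangle=0$, $h^+\asymp h$ and $\|x^+-x\|\asymp h$.
- (c) In case (i), $s(x)=s_1$ implies $s(x^+)>s_2$, and $s(x)=s_2$ implies $s(x^+)<s_1$. In case (ii), $s(x)\in I$ implies $s(x^+)\in I$.

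In the situations (a) and (b), $x^+$ depends continuously on $(x,x^0)$.

*Step 3: the orbit on the axis.* Start from $(0,\rho)$, with $\rho$ small. The iterates are $(0,\bar h_k)$, where $\bar h_{k+1}=\eta(\bar h_k)$ decreases to $0$. Each new iterate lies in the interior of the current memory half-space.

Put $\bar\lambda_k=\bar h_{k+1}/\rho$. As $\rho\to0$, we have $\bar\lambda_k\to t^{k+1}$, and $\bar\lambda_k\le t_1^{k+1}$ for a fixed $t_1<1$. By dominated convergence,
$$\Theta(\rho):=1+\sum_{j\ge0}\frac{\bar\lambda_j(-\Lambda)^{-j-1}}{\prod_{l=0}^j(1-\bar\lambda_l)}\ \longrightarrow\ \sum_{j\ge0}\frac{(-t/\Lambda)^j}{\prod_{l=1}^j(1-t^l)}=\prod_{j\ge1}\Big(1+\frac{t^j}\Lambda\Big)^{-1}\ne0 .$$
The equality is Euler's identity [17]
$$\sum_{j\ge0}\frac{u^j}{\prod_{l=1}^j(1-t^l)}=\prod_{j\ge0}(1-ut^j)^{-1},\qquad|u|,|t|<1 .$$

Write $\nu\zeta(w)=Z(w)w$, where $Z(w)$ is a real-linear map depending continuously on $w$ and $Z(0)=\Lambda$. Fix $\Lambda_1\in(1,|\Lambda|)$. Choose $\rho<1/2$ so small that $\Theta(\rho)\ne0$, Step 1 applies for $\|x\|\le2\rho$, and $\|Z(w)^{-1}\|\le1/\Lambda_1$ for $|w|\le2\rho$.

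Then choose $\delta$ so small that (a)–(c) hold, that $(1-\delta/\rho)\Lambda_1>1$, and that $\langle x^0,x\rangle\asymp h$ in the situation (b).

*Step 4: leaving the axis.* Consider the starting points $x^0=(\varepsilon,\rho)$ with real $\varepsilon\ge0$, and write $x^k=(w_k,h_k)$. Choose $k_0$ such that $d_{k_0}<\delta^2$ for $\varepsilon=0$. By continuity there is $\varepsilon_0\in(0,\delta)$ such that, for all $\varepsilon\in[0,\varepsilon_0]$, the first $k_0$ steps are projections onto the cuts alone, and
$$d_{k_0}<\delta^2,\qquad h_{k_0}>0,\qquad s(x^{k_0})<s_0 .$$
By (4.3), all later iterates have norm less than $\delta$.

We claim that $s(x^k)\ge s_0$ for some $k\geq k_0$ and some $\varepsilon\in[0,\varepsilon_0]$. Suppose not. By (a), each $x^{k+1}$ then lies on the segment from the centre of $C_k$ to $x^0$. Hence
$$w_{k+1}=-N_kw_k+\lambda_k\varepsilon,\qquad\lambda_k=h_{k+1}/\rho,\qquad N_k=(1-\lambda_k)Z(w_k).$$
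For $k\ge k_0$ we have $\|N_k^{-1}\|\le((1-\delta/\rho)\Lambda_1)^{-1}<1$. Since $w_k$ is bounded and $w_0=\varepsilon$, solving the recursion backwards gives
$$\varepsilon+\sum_{j\ge0}\lambda_j(-N_0)^{-1}\cdots(-N_j)^{-1}\varepsilon=0 .$$
Divide by $\varepsilon>0$ and let $\varepsilon\to0$. For fixed $j$, $\lambda_j\to\bar\lambda_j$ and $N_j\to(1-\bar\lambda_j)\Lambda$, and the terms have a uniform geometric bound. We obtain $\Theta(\rho)=0$, a contradiction.

Let $k_1$ be the least index in the claim. Then $s(x^{k_1})$ is continuous on $[0,\varepsilon_0]$ and vanishes at $0$. Let $\varepsilon_1$ be the first parameter at which it equals $s_0$. By (a), $s(x^{k_1+1})$ is continuous on $[0,\varepsilon_1]$, vanishes at $0$, and exceeds $s_2$ at $\varepsilon_1$. It therefore maps some compact interval $J_1\subset(0,\varepsilon_1)$ onto $I$.

*Step 5: staying in $I$.* In case (i), property (c) and the intermediate value theorem give compact intervals $J_1\supseteq J_2\supseteq\cdots$ such that $s(x^{k_1+j})$ maps $J_j$ onto $I$. For $\varepsilon\in\bigcap_jJ_j$, we have $s(x^k)\in I$ for all $k>k_1$.

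In case (ii), choose $\varepsilon\in J_1$ with $s(x^{k_1+1})\in\operatorname{int}I$. The first $k_1+1$ steps are continuous in $x^0\in\mathbb R^3$ near this starting point. So (c) gives $s(x^k)\in I$ for all $k>k_1$ on a whole neighbourhood of it.

In both cases, (b) and (4.3) give, for $k>k_1$,
$$\|x^k\|\asymp h_k\asymp d_k\asymp d_{k+1},\qquad d_k-d_{k+1}=\|x^{k+1}-x^k\|^2\asymp d_k^2 .$$
Hence $1/d_{k+1}-1/d_k\asymp1$, and (4.2) follows. □

The bifunctions (4.1) satisfy (3.10) with $m=1$. By Corollary 3.6, running the algorithm with $f_\lambda$, where $\lambda>(\theta^2-1)/2$, restores linear convergence for small $\gamma$.

## 5 Applications to Cournot-Nash equilibrium models

Consider $n\ge2$ firms with a common strategy set $C$ satisfying A₁. The price is $a_0-b_0\sum_jx_j$, with $b_0>0$. The cost functions $h_i$ are twice continuously differentiable, with $0\le d\le h_i''\le d'$. Firm $i$ has profit
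$$f_i(x)=x_i\Big(a_0-b_0\sum_jx_j\Big)-h_i(x_i).$$
As in [1], we use the Nikaido-Isoda bifunction
$$f(x,y)=\sum_i\big(f_i(x)-f_i(y_i,x_{-i})\big).$$
The solutions of $\mathrm{EP}(f,C)$ are the normalized Nash equilibria.

**Example 5.1** The $i$th component of $\nabla_2f(x,y)$ is
$$-a_0+b_0\sum_{j\ne i}x_j+2b_0y_i+h_i'(y_i).$$
Its derivative in $x$ is symmetric, with eigenvalues $(n-1)b_0$ and $-b_0$. Thus A₂, A₃ and (3.10) hold with
$$B=I,\qquad\alpha=2b_0+d,\qquad L=(n-1)b_0,\qquad m=b_0+d .$$
The map $F$ is strongly monotone, so A₄ holds too.

For small $\gamma$, Algorithm 2.1 therefore converges linearly whenever
$$(n-3)b_0<d .$$
This includes every such duopoly, and every such triopoly with $d>0$. The same inequality is the classical stability condition for Cournot adjustment [18, 19]. For any number of firms, Corollary 3.6 gives linear convergence with $f_\lambda$, for large $\lambda$ and small $\gamma$.

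When the equilibrium $x^*$ is interior, the convergence theorem of [1] does not apply, because $f$ is not pseudomonotone. To see this, let $e=(1,-1,0,\dots,0)$, $x=x^*+te$ and $y=x^*-te$. Direct calculation gives $f(x,y)+f(y,x)=8b_0t^2$. The full gradient of $f$ vanishes at $(x^*,x^*)$, so Taylor's formula gives $f(x,y)-f(y,x)=o(t^2)$ as $t\to0$. Both values are therefore positive for small $t\ne0$.

**Example 5.2** A standard test family derived from Cournot-Nash models [20] is
$$f(x,y)=\langle Px+Qy+q,y-x\rangle .$$
Suppose that $P,Q$ are symmetric, that $0\preceq Q\preceq P\preceq\chi Q$ for some $\chi\in[1,3)$, and that a solution exists. Put $B=(2Q)^{1/2}$. Then $P-Q=BNB$ with $\|N\|\le(\chi-1)/2$, and A₂ holds with
$$\varphi(u,v)=\tfrac12(\|v\|^2-\|u\|^2)+\langle Nu,v-u\rangle .$$
Here $\alpha=1$ and $L=(\chi-1)/2<1$. For small $\gamma$, the iterates converge linearly to the nearest solution, even if $Q$ is singular and the solution set is unbounded.

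## 6 Conclusion

For smooth problems satisfying A₁–A₄ and small linesearch parameters, the exact sublevel cut of [1] makes the memory half-space unnecessary when curvature exceeds coupling. The method then reaches the nearest solution at a linear rate. No bound on $L/\alpha$ larger than $1$ guarantees this. Under (3.10), the missing curvature can be supplied artificially.

We have not treated the borderline case $L=\alpha$, large linesearch parameters, or nonsmooth sections. For $1<L/\alpha\le\sqrt{1+\sqrt2}$, we have shown only that slow starting points exist, and they may be exceptional.
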